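\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\ep}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Ric}{\operatorname{Ric}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\numberwithin{equation}{section}

\begin{document}

\title{Lorentzian optimal transport on the light cone: Heisenberg Lipschitz graphs, sharp dimension and displacement convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
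\noindent
We study optimal transport on a smooth globally hyperbolic spacetime of dimension $n\ge3$, without assuming that the transport is timelike or that the dual problem has a solution. For the costs $-d^q$, $0<q\le 1$, we prove that the light rays used by an optimal coupling form, locally and away from the endpoints, an intrinsic Lipschitz graph in the Heisenberg group. For marginals on two time slices, the lightlike part of the support has Hausdorff dimension at most $5/2$ if $n=3$ and at most $n$ if $n\geq4$. Both bounds are attained in Minkowski space, with marginals that are absolutely continuous on the slices. For $q<1$ and under a timelike lower Ricci bound, we deduce that any two causally related, compactly supported measures of finite entropy are joined by some displacement interpolation satisfying McCann's entropy inequality.
\end{abstract}

\section{Introduction}

Fix a smooth globally hyperbolic spacetime $(M,g)$ of signature $(-,+,\dots,+)$ and dimension $n\geq 3$, and put $m:=n-2$. We write $d$ for the time separation, $I^+$ and $J^+$ (or $\ll$ and $\le$) for the chronological and causal relations, and $|v|_g:=|g(v,v)|^{1/2}$. Given a complete Riemannian metric $h$, there is a smooth function $\tau$ with $d\tau(v)\ge\max\{|v|_h,2|v|_g\}$ on future-directed causal vectors \cite{BS}. The \emph{time slices} $\Sigma_a:=\{\tau=a\}$ are spacelike Cauchy hypersurfaces.

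We consider cost functions that equal $+\infty$ outside $J^+$ and on $J^+$ have the form
\[
c(x,y)=H(F(x,y)),\qquad F(x,y):=\sigma(y)-\sigma(x)-d(x,y),
\]
with one of the following choices.
\begin{itemize}
\item $\sigma=\tau$ and $H(r)=r^2$ on $[0,\infty)$. This is the cost of Metsch \cite{Me1}. Its \emph{minimizers} are the maximizing causal geodesics $\gamma:[0,1]\to M$, reparametrized so that $d\tau(\dot\gamma)-|\dot\gamma|_g$ is constant.
\item $\sigma=0$ and $H(r)=-|r|^q$ on $(-\infty,0]$, where $0<q\le1$. This is the cost $c_q=-d^q$ of \cite{Su,Mc}. Its \emph{minimizers} are the affinely parametrized maximizing causal geodesics.
\end{itemize}
In both cases $H$ is convex and strictly increasing, and constant curves count as minimizers. A coupling $\pi$ of two Borel probability measures $\mu_0,\mu_1$ is \emph{causal} if $\pi(J^+)=1$. If such a coupling exists, the measures are \emph{causally related}. We call $\pi$ \emph{optimal} if $c\in L^1(\pi)$ and $\pi$ minimizes $\int c\,d\pi$ among causal couplings. A \emph{displacement interpolation} is the curve $(\mu_t)$ of laws of $\gamma(t)$, where $\gamma$ is a random minimizer whose endpoints are optimally coupled.

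Adapting Bernard's regularization \cite{Be}, Metsch \cite{Me1} showed that the dual problem between two intermediate measures has a solution which is $C^{1,1}_{loc}$ on open sets of full measure; see \cite{Me3} for the standard Lorentzian cost. In particular, the velocity is there a locally Lipschitz function of the position, as in Mather's graph theorem \cite{Ma,BB}. He assumes that $\pi(I^+)=1$ and that the original dual problem has a solution. We ask what remains when both assumptions are dropped.

Two obstacles are known. Kell and Suhr \cite[Theorem 2.12]{KS} showed, for $c_1$, absolutely continuous $\mu_0$ and disjoint supports, that there is no dual solution once a positive mass travels along light rays (see \cite{Me2} for $c_q$). So there may be no function to regularize. Moreover, Suhr \cite[Theorem 2.10]{Su} proved for $c_1$ that the direction of transport is $\frac12$-H\"older, and gave an example, with marginals carried by curves, where this exponent is sharp. Such a bound does not by itself give a derivative or a Jacobian.

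Our starting point is that the loss of regularity occurs in a single direction.

\begin{theorem}\label{short}
Fix a chart around $x_0\in M$ and $\delta>0$. There are a neighbourhood $U$ of $x_0$ and a constant $C$ with the following property. Let $\pi$ be optimal for one of the costs above, let $\gamma,\gamma'$ be minimizers with endpoints in $\supp\pi$, and let $0<t<1$. Suppose that $x:=\gamma(t)$ and $x':=\gamma'(t)$ lie in $U$, and that $\tau$ increases by at least $\delta$ along both curves on each of $[0,t]$ and $[t,1]$. Let $v,v'$ be the tangent vectors at time $t$, rescaled so that $d\tau(v)=d\tau(v')=1$. Then
\begin{equation}\label{est}
|v'-v|^2\le C\big(|x'-x|^2+|\theta(x'-x)|\big),\qquad \theta:=g(v,\cdot)+|v|_g\,d_x\sigma .
\end{equation}
\end{theorem}

On the light cone, \eqref{est} is a Lipschitz estimate for a different geometry. A \emph{light ray} is an unparametrized inextendible null geodesic. Take coordinates $x=(u,z)\in\R^m\times\R$ on an open subset of $\Sigma_a$. A light ray crossing this set with $g(\dot\gamma,\partial_z)>0$ is determined by the crossing point $x$ and by the vector $p\in\R^m$ for which $g(\dot\gamma,\cdot)|_{T_x\Sigma_a}$ is a positive multiple of $dz-p\cdot du$. We call $(u,z,p)$ a \emph{standard chart over $\Sigma_a$}. It identifies the contact structure on the space of light rays \cite{Low} with that of the Heisenberg group $\mathbb H^m$. A map $p:K\subseteq\R^{m+1}\to\R^m$ is \emph{intrinsic Lipschitz} \cite{FSS} if, for some $L$ and all $x,x'\in K$,
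\begin{equation}\label{IL}
\begin{gathered}
|p(x')-p(x)|\le L\,\varrho_x(x'),\quad\text{where}\\
\varrho_x(x'):=\max\big\{|u'-u|,\ |z'-z-p(x)\cdot(u'-u)|^{1/2}\big\}.
\end{gathered}
\end{equation}
Our main theorem is the lightlike counterpart of the statement that the momentum is the differential of a $C^{1,1}$ function.

\begin{theorem}\label{main}
Let $\pi$ be optimal, either for $c_q$ with arbitrary marginals, or for Metsch's cost with marginals on two time slices. Let $\delta>0$, and let $\cP$ be a compact set of light rays in a standard chart over $\Sigma_a$. Suppose that each of them contains a pair $(x,y)\in\supp\pi\setminus I^+$ with $\tau(x)\le a-\delta$ and $\tau(y)\ge a+\delta$. Then:
\begin{enumerate}
\item[(i)] $\cP$ is the graph of an intrinsic Lipschitz map $p:K\to\R^m$.
\item[(ii)] For Lebesgue almost every $x\in K$ there is a symmetric matrix $A$ with
\begin{equation}\label{diff}
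p(x')=p(x)+A(u'-u)+o(\varrho_x(x'))\quad\text{as }x'\to x.
\end{equation}
\end{enumerate}
Conversely, in three-dimensional Minkowski space, the graph of any intrinsic Lipschitz map $p:\R^2\to\R$ is the set of rays used by an optimal coupling between two time slices.
\end{theorem}

From the Euclidean point of view these graphs can be fractal, and we determine exactly how large they can be. Set
\[
D_3:=\tfrac52,\qquad D_n:=n\quad\text{for }n\ge4.
\]
Note that a time slice has dimension $n-1$.

\begin{theorem}\label{dim}
\begin{enumerate}
\item[(i)] Let $\pi$ be optimal for one of the costs above, with marginals on two distinct time slices. Then $\supp\pi\setminus I^+$ has Hausdorff dimension at most $D_n$.
\item[(ii)] Identify the slices at times $-1$ and $1$ of Minkowski space with $\R^{n-1}$. There is a homeomorphism $T$ between them, which maps Lebesgue measure to a measure with continuous positive density, such that the following holds. For every absolutely continuous probability measure $\mu_0$ on the first slice, $\pi:=(\mathrm{id},T)_\#\mu_0$ is the only causal coupling of $\mu_0$ and $T_\#\mu_0$, and $\pi$ vanishes on every Borel set of Hausdorff dimension less than $D_n$. The map $T$ is approximately differentiable only on a null set.
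\end{enumerate}
\end{theorem}

In Minkowski space the timelike part of the support is $(n-1)$-rectifiable by \cite{MPW}. Thus $D_n$ is the maximal dimension of an optimal coupling for Brenier's relativistic cost \cite{Br} on $\R^{n-1}$. The value $5/2$ is known in $\mathbb H^1$ from the dimension comparison of \cite{BRS} and from the surface of Kirchheim and Serra Cassano \cite{KSC}.

By part (ii), one cannot compute Jacobians by differentiating the optimal map in the usual sense. The derivative in \eqref{diff} can be used instead. This allows us to remove the chronology assumption from the displacement convexity theorem of McCann \cite{Mc} (see also Mondino and Suhr \cite{MS}), an assumption which is also made in \cite{CM,OS}. Put $\Ent(\rho\vol):=\int\rho\log\rho\,d\vol$, with $\Ent:=+\infty$ on measures that are not absolutely continuous. Call $e:[0,1]\to\R$ \emph{$(k,N)$-convex} if $e(t)-kt^2/2$ is convex on $[0,1]$ and $e''\ge k+(e')^2/N$ holds on $(0,1)$ in the sense of distributions.

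\begin{theorem}\label{conv}
Consider the cost $c_q$ with $0<q<1$. Call $(\mu_0,\mu_1)$ admissible if the two measures are causally related, compactly supported and of finite entropy.
\begin{enumerate}
\item[(i)] Suppose that $\Ric(v,v)\ge\kappa|v|_g^2$ for all timelike $v$, where $\kappa\in\R$. Then every admissible pair is joined by a displacement interpolation, with endpoint coupling $\pi$, such that $t\mapsto\Ent(\mu_t)$ is $(\kappa\int d^2\,d\pi,\,n)$-convex.
\item[(ii)] We have $\Ric(v,v)\geq0$ for all null $v$ if and only if every admissible pair with optimal cost zero is joined by a displacement interpolation along which the entropy is $(0,n-1)$-convex.
\end{enumerate}
\end{theorem}

Ketterer \cite{Ke} and Cavalletti, Manini and Mondino \cite{CMM,CMM2} characterized the null energy condition by transporting singular measures inside one given null hypersurface. Part (ii) uses the spacetime volume, and no hypersurface is given. The corresponding Theorem \ref{needle} is a Raychaudhuri inequality for a rough family of rays filling a set of positive volume. For a single rough horizon, such an inequality underlies the area theorem of \cite{CDGH}.

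Our argument proceeds in three steps. First, we show that two light rays violating \eqref{est} can exchange their endpoints along timelike curves. Applied in $M\times\R$, this gives Theorem \ref{short}. Second, we invoke Vittone's Rademacher theorem for intrinsic Lipschitz graphs \cite{Vi}, which is the deepest result we use, and we obtain the symmetry of $A$ by exchanging endpoints along long cycles. Third, we compute volumes with boxes of size $r\times\dots\times r\times r^2$, whose shape is essentially preserved by the transport.

Section 2 contains the first step and Section 3 the other two. Section 4 proves Theorem \ref{dim} and the converse in Theorem \ref{main}. Section 5 proves Theorem \ref{conv}. The two main results quoted from the literature are stated in the appendix.

\section{The shortening estimate}

Since $c$ takes the value $+\infty$, we use cyclical monotonicity only in the following form, which holds on the whole support.

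\begin{lemma}\label{cyc}
Let $\pi$ be optimal and let $(x_i,y_i)\in\supp\pi$, $i\in\mathbb Z/k\mathbb Z$, satisfy $x_i\ll y_{i+1}$ for all $i$. Then $\sum_i c(x_i,y_i)\le\sum_ic(x_i,y_{i+1})$.
\end{lemma}

\begin{proof}
Suppose not. The set $I^+$ is open and $c$ is continuous on the closed set $J^+$. Hence the strict reverse inequality persists for causal pairs in small neighbourhoods $U_i\times V_i$ of $(x_i,y_i)$ with $U_i\times V_{i+1}\subseteq I^+$. Let $\pi_i$ be the normalized restriction of $\pi$ to $U_i\times V_i$, with marginals $\alpha_i,\beta_i$. For small $\ep>0$, the coupling $\pi+\ep\sum_i(\alpha_i\otimes\beta_{i+1}-\pi_i)$ is cheaper than $\pi$.
\end{proof}

The next two statements are local and hold in any spacetime. Fix a chart and an orthonormal frame $(e_i)$ near $x_0$, with $e_0$ future-directed timelike. For a Euclidean unit vector $w$ and $a>0$, put
\[
V=V(x,w):=e_0+\sum_{i\ge1}w_ie_i,\qquad x_\pm:=\exp_x(\pm aV).
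\]
Primed letters refer to a second pair $(x',w')$, and $\Delta x:=x'-x$, $\Delta w:=w'-w$.

\begin{lemma}\label{cross}
There are a neighbourhood $U$ of $x_0$ and $a_0>0$ such that, for each $a\in(0,a_0]$, there is $C$ with
\begin{equation}\label{crossing}
g_x(V,\Delta x)+C|\Delta x|^2<C^{-1}|\Delta w|^2\quad\Longrightarrow\quad x_-\ll x'_+
\end{equation}
for all $x,x'\in U$ and all $w,w'$.
\end{lemma}

\begin{proof}
On a convex normal neighbourhood of $x_0$, the function $\Omega(x,y):=g(\exp_x^{-1}y,\exp_x^{-1}y)$ is smooth. Let $U$ be a small coordinate ball and consider
\[
f(a,x,w,x',w'):=\Omega(x_-,x'_+).
\]
It vanishes when $(x',w')=(x,w)$. We compute its differential in $(x',w')$ there. A variation $(\delta x,\delta w)$ produces a Jacobi field $J$ along $\gamma(s)=\exp_x(sV)$. Since all geodesics in the variation are null, $g(J,\dot\gamma)$ is constant. By the Gauss lemma,
\begin{equation}\label{df}
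\delta f=4a\,g(\dot\gamma(a),J(a))=4a\,g(V,\delta x).
\end{equation}

First let $x'=x$. Then $f=a^2\phi$ with $\phi$ smooth up to $a=0$, where
\[
\phi|_{a=0}=g(V+V',V+V')=-|\Delta w|^2 .
\]
By \eqref{df}, $\phi$ and its differential in $w'$ vanish at $w'=w$ for every $a$. Hence $|\partial_a\phi|\le C_0|\Delta w|^2$, and $f\le-\frac12a^2|\Delta w|^2$ if $a\le a_0$ and $a_0$ is small.

Now fix $a$ and move the second base point from $x$ to $x'$ along a segment. By \eqref{df} and the smoothness of $f$,
\[
f\le-\tfrac12a^2|\Delta w|^2+4a\,g(V,\Delta x)+C_1|\Delta x|\,(|\Delta x|+|\Delta w|).
\]
By Young's inequality, the hypothesis of \eqref{crossing} gives $f<0$ if $C$ is large. So $x_-$ and $x'_+$ are joined by a timelike geodesic. The hypothesis also forces $|\Delta x|=O(1/C)$. A local temporal function increases by at least a fixed positive amount from $x_-$ to $x$ and from $x'$ to $x'_+$. For large $C$ the geodesic is therefore future-directed.
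\end{proof}

\begin{corollary}\label{nocross}
If one of the relations $x_-\ll x'_+$ and $x'_-\ll x_+$ fails, then
\[
|\Delta w|^2\le C'\big(|\Delta x|^2+|g_x(V,\Delta x)|\big),
\]
where $C'$ does not depend on $x,x'\in U$ or on $w,w'$.
\end{corollary}

\begin{proof}
Apply the lemma in both orders. The difference $g_{x'}(V',\Delta x)-g_x(V,\Delta x)$ is $O(|\Delta x|^2+|\Delta x||\Delta w|)$ and is absorbed by Young's inequality.
\end{proof}

To treat timelike and lightlike curves together we add proper time as a coordinate, a classical device (the product trick of \cite{Mi}).

\begin{proof}[Proof of Theorem \ref{short}]
Equip $M\times\R$ with $\hat g:=g+d\ell^2$. Projecting a timelike curve shows that
\begin{equation}\label{lift}
(x,\ell)\ll(y,\ell')\quad\Longrightarrow\quad x\ll y\ \text{ and }\ d(x,y)>\ell'-\ell .
\end{equation}
Lift $\gamma$ to the null pregeodesic $\hat\gamma=(\gamma,\ell)$ with $\dot\ell=|\dot\gamma|_g$ and $\ell(t)=\sigma(x)$. Lift $\gamma'$ in the same way. Let $F_0,F_0'$ be the values of $F$ at the endpoints of $\gamma,\gamma'$. By the parametrization of minimizers,
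\[
\sigma(\gamma(s))-\ell(s)=(s-t)F_0,\qquad \sigma(\gamma'(s))-\ell'(s)=(s-t)F_0'.
\]
Suppose that $\hat\gamma(0)\ll\hat\gamma'(1)$ and $\hat\gamma'(0)\ll\hat\gamma(1)$. Then \eqref{lift} shows that both exchanged pairs are chronological, and that
\[
F(\gamma(0),\gamma'(1))<tF_0+(1-t)F_0',\qquad F(\gamma'(0),\gamma(1))<tF_0'+(1-t)F_0 .
\]
As $H$ is convex and strictly increasing, this contradicts Lemma \ref{cyc}.

We now apply Corollary \ref{nocross} in $M\times\R$ near $(x_0,\sigma(x_0))$. Choose $a$ so small that $\tau$ varies by less than $\delta$ along the geodesic pieces used there. These pieces are then parts of $\hat\gamma$ and $\hat\gamma'$, so one of the two relations in the corollary fails. The null vector $V$ is a bounded multiple of $(v,|v|_g)$, and $v$ is a smooth function of $(x,w)$. Finally,
\[
\hat g\big((v,|v|_g),(x'-x,\sigma(x')-\sigma(x))\big)=\theta(x'-x)+O(|x'-x|^2).
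\]
This proves \eqref{est}.
\end{proof}

\section{Monotone families of light rays}

\begin{definition}
A \emph{light segment} is a nonconstant compact piece $\gamma$ of a light ray. Its past and future endpoints are denoted by $\gamma_-$ and $\gamma_+$. A family of light segments is \emph{monotone} if it contains no finite cycle $(\gamma_i)_{i\in\mathbb Z/k\mathbb Z}$ with $(\gamma_i)_-\ll(\gamma_{i+1})_+$ for all $i$.
\end{definition}

Monotonicity is preserved when segments are replaced by subsegments.

\begin{remark}\label{optmon}
If $\pi$ is as in Theorem \ref{main}, the family $\cR_\pi$ of all light segments with endpoints in $\supp\pi\setminus I^+$ is monotone. Indeed, on $\supp\mu_0\times\supp\mu_1$ the cost of a causal pair is a strictly decreasing function of $d$, so a cycle would contradict Lemma \ref{cyc}.
\end{remark}

Let $\cR$ be monotone. For $b<b'$, let $\cL(b,b')$ be the set of light rays whose part in $\{b\le\tau\le b'\}$ is contained in a segment of $\cR$. On each light ray, take the union of the relative interiors of the segments of $\cR$ lying on it. We call the connected components of this union \emph{needles}, and we denote by $\cT$ the union of all needles. Besides the direct part of Theorem \ref{main}, the aim of this section is the following result.

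\begin{theorem}\label{needle}
Let $\cR$ be monotone and suppose that all sets $\cL(b,b')$ are compact. Then the needles are pairwise disjoint, and their endpoints form a set of volume zero. They have affine parametrizations $\gamma_x:I_x\to M$, depending in a Borel way on an index $x$ in a $\sigma$-finite standard Borel measure space $(Q,dx)$, such that
\begin{equation}\label{disint}
\vol|_\cT=\int_Q(\gamma_x)_\#\big(j(x,s)\,ds|_{I_x}\big)\,dx .
\end{equation}
For almost every $x$, the function $j=j(x,\cdot)$ is smooth and positive on $I_x$, and
\begin{equation}\label{ray}
(j^{1/m})''+\tfrac1m\Ric(\dot\gamma_x,\dot\gamma_x)\,j^{1/m}\le0 .
\end{equation}
\end{theorem}

For the proof we first work in a single chart.

\begin{definition}
A \emph{patch over $\Sigma_a$} is a compact set of light rays in a standard chart over $\Sigma_a$ whose parts in $\{|\tau-a|\le\delta\}$ form a monotone family for some $\delta>0$. Its \emph{base} $K$ is the set of crossing points.
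\end{definition}

\begin{lemma}\label{graph}
A patch is the graph of an intrinsic Lipschitz map $p:K\to\R^m$.
\end{lemma}

\begin{proof}
Use Corollary \ref{nocross} in the chart $(\tau,u,z)$, with geodesic pieces so short that they stay in $\{|\tau-a|\le\delta\}$. Monotonicity for cycles of length two gives its hypothesis. For two rays of the patch, $g(V,\Delta x)$ is a bounded multiple of $\zeta:=z'-z-p\cdot(u'-u)$, and $|\Delta x|\le C(|u'-u|+|\zeta|)$. Moreover, $p$ is a smooth function of $(x,w)$. So the crossing point determines the ray, and \eqref{IL} holds for nearby points. For the remaining pairs it holds by compactness.
\end{proof}

By Theorem \ref{vittone} we may extend $p$ to an intrinsic Lipschitz map on $\R^{m+1}$. For a fixed $x$, we use the boxes and the rescaled coordinates
\[
B(x,r):=\{\varrho_x\le r\},\qquad Z_r(x'):=\Big(\frac{u'-u}{r},\ \frac{z'-z-p(x)\cdot(u'-u)}{r^2}\Big).
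\]
We call $x\in K$ \emph{regular} if it is a density point of $K$ with respect to boxes and \eqref{diff} holds for the extension, with some matrix $A=A(x)$. By Theorem \ref{vittone} and Lemma \ref{boxes}, almost every point of $K$ is regular, and at a regular point
\begin{equation}\label{dense}
\text{every }(\xi,\zeta)\in\R^m\times\R\text{ equals }\lim_{r\to0}Z_r(x_r)\text{ for suitable }x_r\in K .
\end{equation}

\begin{lemma}\label{sym}
At a regular point of a patch, $A$ is symmetric.
\end{lemma}

\begin{proof}
Otherwise $\oint A\xi\cdot d\xi>0$ along some oriented circle in $\R^m$. Given $C_1>0$, a sufficiently fine inscribed polygon $(\xi_i)_{i\in\mathbb Z/k\mathbb Z}$ satisfies
\[
\sum_iA\xi_i\cdot(\xi_{i+1}-\xi_i)>C_1\sum_i|\xi_{i+1}-\xi_i|^2 .
\]
We can therefore choose real numbers $\zeta_i$, $i\in\mathbb Z/k\mathbb Z$, such that
\[
E_i:=\zeta_{i+1}-\zeta_i-A\xi_i\cdot(\xi_{i+1}-\xi_i)<-C_1|\xi_{i+1}-\xi_i|^2\quad\text{for all }i.
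\]
By \eqref{dense} there are points $x_i=(u_i,z_i)\in K$, depending on $r$, with $Z_r(x_i)\to(\xi_i,\zeta_i)$. From \eqref{diff} we get
\begin{align*}
z_{i+1}-z_i-p(x_i)\cdot(u_{i+1}-u_i)&=r^2(E_i+o(1)),\\
|x_{i+1}-x_i|^2&\le r^2\big((1+|p(x)|^2)|\xi_{i+1}-\xi_i|^2+o(1)\big).
\end{align*}
Up to a positive factor, bounded above and below, the first left-hand side is $g(V,x_{i+1}-x_i)$, where $V$ is tangent to the ray through $x_i$. If $C_1$ was chosen large and $r$ is small, Lemma \ref{cross} applies to every consecutive pair. This gives a cycle, contrary to monotonicity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i) and (ii)]
By Remark \ref{optmon}, $\cP$ is a patch. Now apply Lemmas \ref{graph} and \ref{sym}.
\end{proof}

We turn to volumes. Parametrize the ray through $x\in K$ affinely by $\gamma_x$, with $\gamma_x(0)=x$ and $g(\dot\gamma_x(0),\cdot)|_{T\Sigma_a}=dz-p(x)\cdot du$. Let $x$ be regular and $\xi\in\R^m$. The smooth family of rays
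\[
\ep\mapsto(u+\ep\xi,\ z+\ep\,p(x)\cdot\xi,\ p(x)+\ep A\xi),
\]
parametrized in the same way, defines a Jacobi field $J_\xi$ orthogonal to $\dot\gamma_x$. Let $j(x,s)$ be the absolute determinant of the linear map $\xi\mapsto[J_\xi(s)]$ from $\R^m$ to the Euclidean space $\dot\gamma_x(s)^\perp/\R\dot\gamma_x(s)$.

Write $\vol=\int\vol_b\,db$, with $\vol_b$ a smooth measure on $\Sigma_b$. Let $\Phi_b:K\to\Sigma_b$ send $x$ to the point $\gamma_x(s)$ of $\Sigma_b$, and set
\[
\mathcal J_b(x):=\frac{j(x,s)}{d\tau(\dot\gamma_x(s))}.
\]

\begin{lemma}\label{area}
Let $\cP$ be a patch over $\Sigma_a$ with base $K$. For every $b\in\R$ and every Borel set $E\subseteq K$,
\begin{equation}\label{areaineq}
\vol_b(\Phi_b(E))\le\int_E\mathcal J_b\,dx .
\end{equation}
If $\cP$ is also a patch over $\Sigma_b$, then equality holds, and $\mathcal J_b>0$ at every regular point.
\end{lemma}

\begin{proof}
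After subdividing, we may assume that $\cP$ lies in a standard chart $(\tilde u,\tilde z,\tilde p)$ over $\Sigma_b$.

\medskip\noindent\textbf{First step: the blow-up of $\Phi_b$.}
The change of charts is smooth. Since $g(J,\dot\gamma)$ is constant for variations through null geodesics, we have $d\tilde z-\tilde p\cdot d\tilde u=\lambda\,(dz-p\cdot du)$ with $\lambda>0$. Centre both charts at the ray through $x$, using the coordinates
\[
\xi=u'-u,\qquad\zeta=z'-z-p\cdot\xi,\qquad\eta=p'-p
\]
and their counterparts over $\Sigma_b$. At the centre $d\tilde\zeta=\lambda\,d\zeta$. For $|\xi|,|\eta|=O(r)$ and $|\zeta|=O(r^2)$, Taylor's formula therefore gives
\begin{equation}\label{taylor}
\tilde\xi=P_1(\xi,\eta)+O(r^2),\qquad\tilde\zeta=\lambda\zeta+P_2(\xi,\eta)+O(r^3),
\end{equation}
with $P_1$ linear and $P_2$ quadratic. All bounds are uniform in $x\in K$. Together with \eqref{IL}, this yields $\vol_b(\Phi_b(K\cap B(x,r)))\le Cr^n$ for small $r$. By Lemma \ref{boxes}, $\Phi_b$ maps null sets to null sets.

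If $x$ is regular, then $\eta=A\xi+o(r)$. In the rescaled coordinates on both slices, $\Phi_b$ then differs by $o(1)$, uniformly on bounded sets, from
\[
S(\xi,\zeta):=\big(P_1(\xi,A\xi),\ \lambda\zeta+P_2(\xi,A\xi)\big).
\]

\medskip\noindent\textbf{Second step: the inequality.}
The map $S$ multiplies volumes by the same constant as its linear part $DS(0)$, which we view as a map into $T\Sigma_b$. This linear part sends $(\xi,0)$ to $J_\xi(s)$ modulo $\dot\gamma_x$, and it sends $(0,1)$ to a vector $Y$ with $g(\dot\gamma_x,Y)=1$. Evaluating the volume form in a null frame, we find for the standard basis $(\xi_i)$ of $\R^m$ that
\[
|\vol(\dot\gamma_x,J_{\xi_1},\dots,J_{\xi_m},Y)|=j(x,s).
\]
Since $\vol_b=|\iota_{\dot\gamma_x}\vol|/d\tau(\dot\gamma_x)$ on $T\Sigma_b$, the constant is $\mathcal J_b(x)$.

The rescaled image of $K\cap B(x,r)$ lies in an $o(1)$-neighbourhood of the image of the unit box under $S$, which is compact. Hence
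\[
\limsup_{r\to0}\frac{\vol_b(\Phi_b(K\cap B(x,r)))}{|B(x,r)|}\le\mathcal J_b(x).
\]
Suppose that $E$ consists of regular points with $\mathcal J_b<k$. By Vitali's theorem we can cover almost all of $E$ by disjoint boxes on which this quotient is less than $k$, inside any given open set containing $E$. Thus $\vol_b(\Phi_b(E))\le k|E|$. Partitioning a general $E$ according to the values of $\mathcal J_b$ gives \eqref{areaineq}.

\medskip\noindent\textbf{Third step: positivity and equality.}
Let $\cP$ be a patch over $\Sigma_b$ as well, and let $x$ be regular. Suppose that $P_1(\xi,A\xi)=0$. Choose $\zeta$ with $S(\xi,\zeta)=0$, and take $x_r$ as in \eqref{dense}. Then $\varrho_{\Phi_b(x)}(\Phi_b(x_r))=o(r)$. By Lemma \ref{graph} over $\Sigma_b$, the two rays are at distance $o(r)$ in the manifold of light rays. Hence $|x_r-x|=o(r)$, so $\xi=0$. This proves $\mathcal J_b(x)>0$.

The first two steps also apply to $\Phi_b^{-1}$. In particular, for almost every $x$ both $x$ and $\Phi_b(x)$ are regular. By \eqref{dense}, the blow-up of $\Phi_b^{-1}$ at $\Phi_b(x)$ is then $S^{-1}$. For the measure $\nu(E):=\vol_b(\Phi_b(E))$ we obtain both $\nu\le\mathcal J_b\,dx$ and $dx\le\mathcal J_b^{-1}\nu$, which gives equality.
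\end{proof}

\begin{proof}[Proof of Theorem \ref{needle}]
If two segments of $\cR$ share an interior point, Corollary \ref{nocross} with $\Delta x=0$ shows that they lie on the same ray. So the needles are disjoint.

For rational $b<a<b'$, the set $\cL(b,b')$ is a finite union of patches over $\Sigma_a$. Enumerate the patches obtained in this way as $\cP_i$, with bases $K_i\subseteq\Sigma_{a_i}$. Every needle meets some $K_i$, and every point of $K_i$ lies on a needle. The needle through $x\in K_i$ reaches $\Sigma_a$ if and only if the closed interval between $a_i$ and $a$ is covered by finitely many rational intervals $(b,b')$ for which its ray belongs to $\cL(b,b')$. This is a $\sigma$-compact condition on $(x,a)$. Hence the set $Q_i$ of those $x\in K_i$ whose needle misses $K_1,\dots,K_{i-1}$ is Borel, and the parameter interval $I_x$ of the needle has Borel endpoints. Let $Q$ be the disjoint union of the $Q_i$, each carrying the Lebesgue measure of its chart.

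Almost every $x\in Q_i$ is regular for $\cP_i$, and also for each of the countably many patches $\cP_i\cap\cL(b,b')$, with $b,b'$ rational, that contain its ray. Here we use the same extension of $p$, and so the same matrix $A$. Such a patch is, locally in the space of rays, a patch over every slice between $b$ and $b'$. Lemma \ref{area} now gives $j(x,\cdot)>0$ on all of $I_x$. It also gives equality in \eqref{areaineq} on the set of $x\in Q_i$ whose needle reaches the slice in question. Summing over $i$, integrating over the slices and using $ds=d\tau/d\tau(\dot\gamma_x)$, we obtain \eqref{disint}.

The set of endpoints of needles is analytic, hence measurable. The set of $x\in Q_i$ whose needle has an endpoint on $\Sigma_b$ has positive measure for at most countably many $b$. By \eqref{areaineq} and Fubini's theorem, the endpoints have volume zero.

It remains to prove \eqref{ray}. As $A$ is symmetric, the $J_\xi$ are the Jacobi fields of the rays normal to the smooth surface
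\[
\xi\mapsto\big(u+\xi,\ z+p(x)\cdot\xi+\tfrac12A\xi\cdot\xi\big).
\]
Let $Y(s)$ be the matrix of $\xi\mapsto[J_\xi(s)]$ in a parallel orthonormal frame. Then $W:=Y'Y^{-1}$ is symmetric, because $W(0)$ is a second fundamental form and the Wronskian is constant. The Jacobi equation gives
\[
(\log j)''=-\operatorname{tr}W^2-\Ric(\dot\gamma_x,\dot\gamma_x)\le-\tfrac1m\big((\log j)'\big)^2-\Ric(\dot\gamma_x,\dot\gamma_x),
\]
which is \eqref{ray}.
\end{proof}

\section{The dimension of optimal couplings}

\begin{proof}[Proof of Theorem \ref{dim}(i)]
Every pair in $\supp\pi\setminus I^+$ is joined by a light segment. By Remark \ref{optmon}, the corresponding rays are covered by countably many patches over an intermediate slice. The endpoints depend smoothly on the ray, so it suffices to bound the dimension of one patch.

By Lemma \ref{boxes}, its base is covered by $Cr^{-n}$ boxes $B(x,r)$. By \eqref{IL}, the part of the graph over one box has Euclidean diameter at most $Cr$. So the dimension is at most $n$. If $n=3$, this part lies in a parallelepiped with sides of order $r,r^2,r$, which is covered by $Cr^{-2}$ cubes of side $r^2$. In total $Cr^{-5}$ such cubes suffice, and the dimension is at most $5/2$.
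\end{proof}

For the rest of this section, $M$ is Minkowski space and $\tau$ is twice the standard time. Let $p:\R^{m+1}\to\R^m$ be continuous, let $a>0$, and put
\[
\nu:=\frac{(-p,1)}{\sqrt{1+|p|^2}},\qquad\Psi_\pm(x):=x\pm a\nu(x).
\]
The ray with coordinates $(x,p(x))$ at time $0$ passes through $\Psi_\pm(x)$ at time $\pm a$. By a \emph{leaf} we mean the graph of a $C^1$ function $f:\R^m\to\R$ with $\nabla f(u)=p(u,f(u))$ and $\operatorname{Lip}(\nabla f)\le1/(2a)$.

\begin{lemma}\label{unique}
Suppose that every point lies on a leaf. Then $\Psi_\pm$ are homeomorphisms of $\R^{m+1}$. For every probability measure $\lambda$ on $\R^{m+1}$, the only causal coupling of $(\Psi_-)_\#\lambda$ at time $-a$ and $(\Psi_+)_\#\lambda$ at time $a$ is $(\Psi_-,\Psi_+)_\#\lambda$.
\end{lemma}

\begin{proof}
Two leaves are tangent wherever they meet, so their maximum and minimum are leaves. Write $x'\to x$ if $|\Psi_+(x)-\Psi_-(x')|\le2a$. This is the causal relation between the two points.

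\medskip\noindent\textbf{Claim.} If $x'\to x$, and some leaf has $x'$ on or below it and $x$ on or above it, then $x=x'$.

Taking a maximum and a minimum, we find leaves $S'\le S$ through $x'$ and $x$, respectively. A lower hemisphere of radius $a$ is the graph of a function with Hessian at least $1/a$. So the closed ball of radius $a$ about $\Psi_+(x)$ lies strictly above $S$, except at $x$. Likewise, the closed ball of radius $a$ about $\Psi_-(x')$ lies strictly below $S'$, except at $x'$. The two balls meet, and the claim follows.

\medskip
If $\Psi_+(x)=\Psi_+(x')$ or $\Psi_-(x)=\Psi_-(x')$, then $x'\to x$ and $x\to x'$. Applying the claim to a leaf through $x$, we get $x=x'$. Being injective, continuous and proper, $\Psi_\pm$ are homeomorphisms by invariance of domain.

A causal coupling thus corresponds to a coupling $\chi$ of $\lambda$ with itself, concentrated on $\{x'\to x\}$. Let $E$ be the closed region below a leaf. By the claim, $x'\in E$ implies $x\in E$. As the two marginals agree,
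\begin{equation}\label{balance}
\chi(x\in E,\ x'\notin E)=0 .
\end{equation}
Now let $x'\to x$ and $x\ne x'$. By the claim, $x'$ is strictly above every leaf through $x$. By the Arzel\`a--Ascoli theorem, leaves through $x+(0,\ep)$ subconverge to such a leaf as $\ep\downarrow0$. Hence some leaf has $x$ strictly below it and $x'$ strictly above it. This leaf can be taken from a fixed countable family that is dense for locally uniform convergence. By \eqref{balance}, $\chi$ is concentrated on the diagonal.
\end{proof}

\begin{proof}[Proof of the converse in Theorem \ref{main}]
Let $m=1$ and let $p$ satisfy \eqref{IL} on $\R^2$. We use the characteristics of $p$, as in \cite{BCS}. The map $p$ is continuous and grows at most linearly. By Peano's theorem, $f'=p(u,f)$ has a global solution through each point. Let $\omega$ be the maximum of $|f'-f'(u)|$ on $[u,u+r]$. Then \eqref{IL} gives $\omega\le L\max\{r,\sqrt{r\omega}\}$, so $\operatorname{Lip}(f')\le\max\{L,L^2\}$. Apply Lemma \ref{unique} with small $a$ and a measure $\lambda$ of full support.
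\end{proof}

To attain the dimension $D_n$, we take for the leaves a Weierstrass series. As in Hunt \cite{Hu}, we randomize the series and estimate its expected energy.

\begin{proof}[Proof of Theorem \ref{dim}(ii)]
Let $k:=\min\{m,2\}$, so that $D_n=m+1+k/2$. Let $a_{il},b_{il}$ be independent and uniformly distributed in $[-1,1]$. For $(u,\alpha)\in\R^m\times\R$, put $\phi_{il}:=2^lu_i+4^l\alpha$ and
\[
f(u,\alpha):=\alpha+\frac1{14}\sum_{i=1}^k\sum_{l=1}^\infty\frac{a_{il}\cos\phi_{il}+b_{il}\sin\phi_{il}}{l^2\,4^{l}} .
\]

\medskip\noindent\textbf{First step: the map $T$.}
The series for $f$, $\partial_\alpha f$, $\nabla_uf$ and $D^2_uf$ converge uniformly. Moreover $|\partial_\alpha f-1|\le\frac12$ and $\|D_u^2f\|\le\frac12$. Thus $(u,\alpha)\mapsto(u,f(u,\alpha))$ is a bi-Lipschitz homeomorphism, and
\[
p(u,f(u,\alpha)):=\nabla_uf(u,\alpha)
\]
satisfies the hypothesis of Lemma \ref{unique} with $a=1$. Set $T:=\Psi_+\circ\Psi_-^{-1}$. The uniqueness statement follows from that lemma.

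Let $W$ be the derivative of $\nu$ along the graphs of $f(\cdot,\alpha)$, that is, their shape operator. It is continuous, and $\|W\|\le\frac12$. If the series is truncated, $\Psi_\pm$ are smooth diffeomorphisms. Their Jacobians are $\det(I\pm W)$, because $D\nu$ takes values in the tangent space of the graph. Passing to the limit, we obtain for the full series
\[
\int\varphi(\Psi_\pm(x))\det(I\pm W(x))\,dx=\int\varphi\,dx\qquad\text{for all }\varphi\in C_c(\R^{m+1}).
\]
So $\Psi_\pm$ and their inverses preserve null sets, and $T_\#dx$ has a continuous positive density.

\medskip\noindent\textbf{Second step: the dimension.}
Let $\Lambda$ be the image of Lebesgue measure on a unit cube under $(u,\alpha)\mapsto(u,\alpha,\nabla_uf)$. Let $r$ be small, and consider two points with $|\Delta u|\le r$ and $16r^2\le|\Delta\alpha|\le r$. Choose $l$ with $1\le4^l|\Delta\alpha|<4$. Then $2^l|\Delta u|\le\frac12$, so $\frac12\le|\Delta\phi_{il}|\le\frac92$. Hence one of $|\Delta\sin\phi_{il}|$ and $|\Delta\cos\phi_{il}|$ is bounded below by an absolute constant.

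It follows that one of $a_{il},b_{il}$ occurs in $\Delta\partial_{u_i}f$ with a coefficient of size at least $C^{-1}|\Delta\alpha|^{1/2}|\log r|^{-2}$. Condition on all the other variables. Since the components $i=1,\dots,k$ are independent, we get
\[
\mathbb P\big(|\Delta\nabla_uf|\le r\big)\le C\big(r\,|\log r|^2\,|\Delta\alpha|^{-1/2}\big)^k .
\]
Using the trivial bound when $|\Delta\alpha|<16r^2$, we conclude that
\begin{align*}
\mathbb E\,(\Lambda\otimes\Lambda)\{|X-X'|\le r\}&\le Cr^m\Big(r^2+r^k|\log r|^{2k}\int_{16r^2}^rs^{-k/2}\,ds\Big)\\
&\le Cr^{D_n}|\log r|^5 .
\end{align*}
Sum over dyadic $r$. Almost surely, $\iint|X-X'|^{-s}\,d\Lambda\,d\Lambda<\infty$ for all $s<D_n$ and all integer unit cubes. Fix such coefficients. By the energy criterion for Hausdorff dimension, each $\Lambda$ vanishes on Borel sets of dimension less than $D_n$.

The map $(u,\alpha,p)\mapsto(x-\nu,x+\nu)$, where $x=(u,f(u,\alpha))$, is locally bi-Lipschitz. By the first step, $\pi$ is absolutely continuous with respect to the sum of the images of the measures $\Lambda$ under this map. So $\pi$ also vanishes on sets of dimension less than $D_n$.

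Finally, if $T$ were approximately differentiable on a set of positive measure, it would be Lipschitz on a compact set of positive measure \cite[3.1.8]{Fe}. For $\mu_0$ concentrated there, $\pi$ would be carried by a set of dimension $n-1<D_n$, a contradiction.
\end{proof}

\section{Application to displacement convexity}

In this section the cost is $c_q$ with $0<q<1$, and $(\mu_0,\mu_1)$ is admissible. An optimal coupling $\pi$ exists by compactness. Since $\supp\pi\setminus I^+$ is compact, so are the sets $\cL(b,b')$ of the family $\cR_\pi$. Hence Theorem \ref{needle} applies to this family. We split
\[
\pi=w_1\pi^1+w_2\pi^2+w_3\pi^3
\]
into probability measures, omitting terms of weight zero. Here $w_1\pi^1$ is the restriction of $\pi$ to $I^+$, $w_2\pi^2$ is its restriction to $\{(x,x)\mid x\notin\cT\}$, and $w_3\pi^3$ is the rest. The marginals $\mu^i_0,\mu^i_1$ of $\pi^i$ have finite entropy.

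The cost does not depend on how mass is rearranged along a needle, and a bad rearrangement can make the intermediate measures singular. As in the needle decompositions of \cite{CM,CMM}, we choose the monotone one.

\begin{lemma}\label{nullpart}
Suppose that $\Ric\ge0$ on null vectors. Then there is a random affinely parametrized causal geodesic, contained in a needle, whose laws $\mu^3_t$ join $\mu_0^3$ to $\mu_1^3$ and have $(0,n-1)$-convex entropy.
\end{lemma}

\begin{proof}
The marginals are absolutely continuous and the endpoints of needles are negligible. So for $\pi^3$-almost every $(x,y)$, both points lie on the same needle. By \eqref{disint}, $\mu_0^3$ and $\mu_1^3$ induce the same probability measure $\beta(x)\,dx$ on $Q$, and their conditional measures on $I_x$ are absolutely continuous. Let $s_0(x,\omega)$ and $s_1(x,\omega)$, $0<\omega<1$, be their quantile functions. As $\pi^3$ is causal, $s_0\le s_1$.

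Put $s_t:=(1-t)s_0+ts_1$, and take the geodesic $t\mapsto\gamma_x(s_t(x,\omega))$, with $(x,\omega)$ distributed according to $\beta\,dx\,d\omega$. The function $s_t(x,\cdot)$ is strictly increasing, with positive derivative almost everywhere. By the one-dimensional change of variables formula and \eqref{disint}, $\mu_t^3$ has a density $\rho_t$, and
\[
\rho_t(\gamma_x(s_t))^{-1/(n-1)}=\Big(\frac{\partial_\omega s_t}{\beta(x)}\Big)^{\frac1{m+1}}\big(j(x,s_t)^{1/m}\big)^{\frac m{m+1}}
\]
for almost every $(x,\omega)$. Here $\partial_\omega s_t$ is affine in $t$, and $j(x,s_t)^{1/m}$ is concave in $t$ by \eqref{ray}. A geometric mean of positive concave functions is concave, so the right-hand side is concave in $t$. Taking the geometric mean over $(x,\omega)$, we see that $\exp(-\Ent(\mu_t^3)/(n-1))$ is concave. It is positive at $t=0,1$. It is finite because all $\mu^3_t$ are carried by the compact set $J^+(\supp\mu_0)\cap J^-(\supp\mu_1)$. This gives the claim.
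\end{proof}

\begin{proof}[Proof of Theorem \ref{conv}]
(i) By continuity, $\Ric\geq0$ on null vectors. The coupling $\pi^1$ is optimal between its marginals, and we interpolate it by Theorem \ref{mccann}. We interpolate $\pi^2$ by constant curves, and we replace $\pi^3$ by the transport of Lemma \ref{nullpart}. The new coupling is causal, and it is no more expensive than $\pi$, because $c_q\le0$ on $J^+$ and $\pi^3$ has cost zero. It is therefore optimal, and $d=0$ almost everywhere on its third part. Thus $\mu_t:=\sum_i w_i\mu^i_t$ is a displacement interpolation, and $\int d^2\,d\pi$ is unchanged.

We claim that the three measures $\mu_t^i$ are mutually singular for $0<t<1$. The measure $\mu^3_t$ is concentrated on $\cT$, and $\mu^2_t$ on its complement. Both are concentrated on points $z$ with $x\le z\le y$ for some $(x,y)\in\supp\pi\setminus I^+$. Suppose that such a point is interior to a maximizing geodesic with endpoints $(x',y')\in\supp\pi\cap I^+$. Then $x\ll y'$ and $x'\ll y$, and since $q<1$,
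\[
d(x,y')^q+d(x',y)^q\ge d(z,y')^q+d(x',z)^q>d(x',y')^q+d(x,y)^q .
\]
This contradicts Lemma \ref{cyc} and proves the claim.

Consequently,
\begin{equation}\label{sum}
\Ent(\mu_t)=\sum_iw_i\Ent(\mu^i_t)+\sum_iw_i\log w_i\qquad\text{for }0<t<1 .
\end{equation}
At $t=0,1$ the same holds with ``$\ge$'', because $r\log r$ is superadditive. The three entropies on the right are $(\kappa\int d^2\,d\pi^1,n)$-convex, constant, and $(0,n-1)$-convex, respectively. By the Cauchy--Schwarz inequality, their weighted average is $(\kappa\int d^2\,d\pi,n)$-convex. Raising the values at $0$ and $1$ preserves this property.

\medskip
(ii) If the optimal cost is zero, then $w_1=0$. If moreover $\Ric\ge0$ on null vectors, \eqref{sum} and Lemma \ref{nullpart} give $(0,n-1)$-convexity.

Conversely, suppose that $\Ric(v,v)<0$ for a future-directed null vector $v$ at $x_0\in\Sigma_a$. By the method of characteristics, there is a local solution of $g(\nabla\varphi,\nabla\varphi)=0$ with $-\nabla\varphi(x_0)=v$. Choosing its second derivatives along $\Sigma_a$, we arrange that its level set has vanishing null second fundamental form at $x_0$. The flow lines of $-\nabla\varphi$ are affinely parametrized null geodesics. Starting from $\Sigma_a$, they define a chart $E(x,s)$ near $x_0$. Let $j(x,s)$ be the density of $\vol$ in this chart. The Raychaudhuri equation gives $\partial_s^2\log j(x_0,0)=-\Ric(v,v)>0$.

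Take a causally convex neighbourhood $U$ of $x_0$ inside the chart. Fix $s>0$ so small that $E(x_0,\pm s)\in U$ and
\begin{equation}\label{viol}
j(x_0,-s)\,j(x_0,s)>j(x_0,0)^2 .
\end{equation}
For small $\ep$, let $B:=B_\ep(x_0)\times[-\ep,\ep]$, where $B_\ep(x_0)$ is a coordinate ball in $\Sigma_a$. Let $\mu_0$ and $\mu_1$ be the images under $E$ of the uniform measures on $B-(0,s)$ and $B+(0,s)$. This pair is admissible.

The function $\varphi$ is nondecreasing along causal curves in $U$, and it is constant only along flow lines. It has the same law under $\mu_0$ and $\mu_1$. Hence every causal coupling moves mass along flow lines and has cost zero. Every displacement interpolation therefore satisfies $\mu_{1/2}(E(B))=1$. As $\ep\to0$, Jensen's inequality gives
\[
\Ent(\mu_{1/2})\ge-\log\big(|B|\,j(x_0,0)\big)+o(1),
\]
whereas $\Ent(\mu_0)$ and $\Ent(\mu_1)$ equal $-\log(|B|\,j(x_0,\mp s))+o(1)$. By \eqref{viol}, the entropy is not convex for small $\ep$.
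\end{proof}

\section{Appendix}

\subsection{Intrinsic Lipschitz graphs}

We realize $\mathbb H^m$ as $\R^m\times\R\times\R^m$, with dilations $(u,z,p)\mapsto(ru,r^2z,rp)$ and product
\[
(u,z,p)*(u',z',p')=(u+u',\ z+z'+p\cdot u',\ p+p').
\]
It splits into the normal subgroup $\{p=0\}$ and the horizontal subgroup $\{u=0,\,z=0\}$. We have
\begin{equation}\label{group}
(u,z,p)^{-1}*(u',z',p')=\big(u'-u,\ z'-z-p\cdot(u'-u),\ 0\big)*(0,0,p'-p).
\end{equation}
So \eqref{IL} is the cone condition that defines intrinsic Lipschitz graphs of codimension $m$, and \eqref{diff} is intrinsic differentiability. In these coordinates, Vittone's extension and Rademacher theorems read as follows.

\begin{theorem}[\cite{Vi}]\label{vittone}
An intrinsic Lipschitz map $p:K\subseteq\R^{m+1}\to\R^m$ has an intrinsic Lipschitz extension to $\R^{m+1}$. An intrinsic Lipschitz map on $\R^{m+1}$ satisfies \eqref{diff} at Lebesgue almost every $x$, with some $m\times m$ matrix $A(x)$.
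\end{theorem}

\begin{lemma}\label{boxes}
Let $p:\R^{m+1}\to\R^m$ be intrinsic Lipschitz.
\begin{enumerate}
\item[(a)] The covering theorem of Vitali and the density theorem of Lebesgue hold for the boxes $B(x,r)$.
\item[(b)] For $r\le 1$, a bounded set is covered by $Cr^{-n}$ boxes of radius $r$. A null set is covered by boxes $B(x_i,r_i)$ with $\sum r_i^n$ arbitrarily small. In both cases the centres can be taken in the set.
\item[(c)] If $x$ is a density point of $K$, then \eqref{dense} holds.
\end{enumerate}
\end{lemma}

\begin{proof}
Pull back a homogeneous left-invariant distance of $\mathbb H^m$ by $x\mapsto(x,p(x))$. By \eqref{IL} and \eqref{group}, the resulting metric on $\R^{m+1}$ is comparable to $\varrho_x(x')$. The volume of $B(x,r)$ is a constant multiple of $r^{m+2}=r^n$. Thus Lebesgue measure is Ahlfors $n$-regular for this metric, and boxes are comparable to balls. Parts (a) and (b) are standard in such spaces; see \cite[2.8--2.9]{Fe}.

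For (c), let $x'_r$ be the point with $Z_r(x'_r)=(\xi,\zeta)$, and let $0<\ep<1$. The box $B(x'_r,\ep r)$ occupies a fixed fraction of $B(x,Cr)$, so it meets $K$ for small $r$. Since $|p(x'_r)-p(x)|=O(r)$, we have $Z_r=(\xi,\zeta)+O(\ep)$ on this box. Now let $\ep\to0$.
\end{proof}

\subsection{Timelike displacement convexity}

\begin{theorem}[{\cite[Section 7]{Mc}; see also \cite[Theorem 3.1]{CM}}]\label{mccann}
Let $0<q<1$, and suppose that $\Ric(v,v)\ge\kappa|v|_g^2$ for all timelike $v$. Let $\pi$ be optimal for $c_q$, with $\pi(I^+)=1$ and with compactly supported marginals of finite entropy. Then $\pi$-almost every pair is joined by a unique minimizer, and the entropy is $(\kappa\int d^2\,d\pi,n)$-convex along the resulting displacement interpolation.
\end{theorem}

\end{document}
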